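\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm F}
\newcommand{\M}{\mathcal M}
\newcommand{\Mbar}{\overline{\mathcal M}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ball}{\mathbb B}
\newcommand{\He}{\mathrm{He}}
\allowdisplaybreaks

\title{Sharp Rates and a Logarithmic Statistical--Computational Gap\\ for Permuted Monge Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a Monge matrix whose rows and columns have been shuffled. We observe
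\[
Y=X^*+Z\in\R^{n\times n},
\]
where $X^*$ is supermodular in some unknown row and column orders, and $Z$ is sub-Gaussian noise. For bounded entries and unit noise, the minimax mean squared error was known to lie between $1/n$ and $(\log n)/n$, and the best published rate in polynomial time was $n^{-3/4}$. We show that the minimax rate is $1/n$, so the unknown orders are statistically \textbf{free}. We give a polynomial-time estimator with rate $(\log n)/n$. We then prove that this one logarithm \textbf{cannot} be removed by any polynomial estimator of degree at most $n^{1/8}$. In the low-degree framework, the problem therefore has a statistical--computational gap, and our estimator shows that the gap is no larger than $\log n$. All three bounds extend, with no logarithmic slack, to signals whose variation grows with $n$, and the gap closes when the variation reaches $\sqrt n$. Our analysis also proves a conjecture of H\"utter, Mao, Rigollet and Robeva on the unrestricted least squares estimator.
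\end{abstract}

\section{Introduction}
A matrix $A$ is \emph{anti-Monge}, or supermodular, if $A_{ij}+A_{i'j'}\ge A_{ij'}+A_{i'j}$ whenever $i\le i'$ and $j\le j'$. Its negative is a Monge matrix. This structure is classical in optimal transport and combinatorial optimization \citep{burkard1996}. In data analysis the orders of the rows and columns are usually hidden. The problem then belongs to the family of permutation-based models, which also covers seriation \citep{flammarion2019}, ranking and crowdsourcing \citep{mao2020,pilliat2024}. A central question about these models is how much the hidden orders cost, both statistically and computationally.

For Monge matrices this question was raised by \citet{hutter2020}. Consider an $n\times n$ signal with bounded entries and unit noise. They showed that the mean squared error is of order $1/n$ when the orders are known; see also \citet{fang2021}. When the orders are unknown, they obtained $(\log n)/n$ by a least squares search over all pairs of permutations. That search requires a bound on the variation of the signal, and they conjectured that the bound can be dropped. Their two efficient estimators, variance sorting and singular value thresholding, have rates $\sqrt{(\log n)/n}$ and $n^{-3/4}$.

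The usual tools do not settle either cost. A union bound over permutations always pays $\log n!$. Efficient methods for permuted isotonic matrices start from row sums, which say nothing about the order here, because adding a constant to a row preserves the Monge property. Low-rank approximation balances bias and variance at $n^{-3/4}$ in the worst case.

We determine the statistical cost up to constants, and give an efficient estimator with a matching low-degree lower bound. Table~\ref{tab:rates} gives a summary. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact minimax rate.} Least squares over all permuted anti-Monge matrices satisfies the bound previously available only for known orders. It needs no bound on the variation. For square matrices we prove a matching lower bound, including its logarithm.
\item \textbf{Polynomial-time rate.} A semidefinite relaxation recovers the orders with Frobenius loss $O(\sqrt{\log n}\,\|Z\|)$ for every signal and every noise matrix. This gives a proper estimator with no tuning parameters and rate $(\log n)/n$.
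\item \textbf{A gap of one logarithm.} Polynomial estimators of degree up to $n^{1/8}$ cannot beat $(\log n)/n$.
\item \textbf{Methodology.} The $(n!)^2$ rearrangements of an anti-Monge matrix have the local entropy of a set of dimension $O(n)$. The logarithm in the gap has a different source: one matrix can hold $\log n$ nested spikes, each below the spectral threshold.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case order of $n^{-2}\E\|\widehat X-X^*\|_\F^2$ for bounded entries and unit Gaussian noise.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{hutter2020} & This paper\\
\midrule
Minimax rate & between $1/n$ and $(\log n)/n$ & $1/n$\\
Polynomial-time upper bound & $n^{-3/4}$ & $(\log n)/n$\\
Low-degree lower bound & --- & $(\log n)/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
\textbf{Matrices}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\F$ for the Frobenius norm. The letters $P,Q$ denote permutation matrices. In $\R^n$, let $J=I-\one\one^\top/n$, and let $\one_{\le s}$ and $\one_{>s}$ be the indicators of $\{i\le s\}$ and $\{i>s\}$. For a \emph{cut} $s\in[n-1]$, put
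\[
h_s=J\one_{>s}=-J\one_{\le s},\qquad d_s=\min\{s,n-s\}.
\]
The dimension will be clear from context.

\medskip\noindent\textbf{Monge structure}: Let $n_1\ge n_2\ge2$. For $A\in\R^{n_1\times n_2}$ write $\mu_{st}=A_{s+1,t+1}-A_{s+1,t}-A_{s,t+1}+A_{st}$. Then
\begin{equation}\label{eq:rep}
JAJ=\sum_{s,t}\mu_{st}\,h_sh_t^\top ,
\end{equation}
and $A-JAJ$ is \emph{additive}, that is, of the form $a\one^\top+\one b^\top$. The anti-Monge cone and its permuted version are
\[
\M=\{A:\mu_{st}\ge0\text{ for all }s,t\},\qquad \Mbar=\bigcup_{P,Q}P\M Q^\top .
\]
The \emph{variation} of a matrix is $V(X)=\max_{i,i',j,j'}(X_{ij}+X_{i'j'}-X_{ij'}-X_{i'j})$. This is a permutation-invariant seminorm that vanishes on additive matrices and satisfies $V(X)\le2\|X\|_\F$. On $\M$ it equals $\sum_{s,t}\mu_{st}$.

\medskip\noindent\textbf{Random matrices and entropy}: We write $Z\sim\mathrm{subG}(\sigma^2)$ if $\E\exp\langle M,Z\rangle\le\exp(\sigma^2\|M\|_\F^2/2)$ for all $M$. The entries may be dependent. The Frobenius ball with center $B$ and radius $R$ is $\ball(B,R)$. The entropy $H(\mathcal T,\eta)$ is the logarithm of the least number of balls of radius $\eta$ that cover $\mathcal T$.

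\medskip\noindent\textbf{Constants}: The symbols $C,c,C_1,\dots$ stand for positive constants, which are absolute unless a dependence is indicated. The values of $C$ and $c$ can change between occurrences.

\section{The optimal statistical rate}\label{sec:stat}
Our model is
\begin{equation}\label{eq:model}
Y=X^*+Z\in\R^{n_1\times n_2},\qquad X^*\in\Mbar,\qquad Z\sim\mathrm{subG}(\sigma^2).
\end{equation}
The rates involve the function
\[
\Psi(V)=(\sigma^2V)^{2/3}(n_1n_2)^{1/3}(\log n_1)^{1/3}(\log n_2)^{2/3},
\]
which equals $(\sigma^2Vn)^{2/3}\log n$ when $n_1=n_2=n$.

\begin{theorem}\label{thm:ls}
Under \eqref{eq:model}, for every $u\ge0$, the following holds with probability at least $1-4e^{-u}$. For all $\widehat X,X'\in\Mbar$ with $\|Y-\widehat X\|_\F\le\|Y-X'\|_\F$,
\begin{equation}\label{eq:oracle}
\|\widehat X-X^*\|_\F^2\le3\|X'-X^*\|_\F^2+C\big\{\sigma^2(n_1+u)+\Psi(V(X^*))\big\}.
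\end{equation}
In particular, any minimizer $\widehat X_{\rm LS}$ of $\|Y-X\|_\F$ over $X\in\Mbar$ satisfies
\[
\E\|\widehat X_{\rm LS}-X^*\|_\F^2\le C\big\{\sigma^2n_1+\Psi(V(X^*))\big\}.
\]
\end{theorem}

\noindent\textbf{No price for the permutations.}
The last bound is the one that \citet[Theorem 1]{hutter2020} proved for known orders. For unknown orders, their Theorem 3 has $\sigma^2n_1\log n_1$ in place of $\sigma^2n_1$.

\medskip\noindent\textbf{Adaptivity in Theorem~\ref{thm:ls}.}
Their Theorem 3 also restricts the search to $V(X)\le V_0$ for a known $V_0$. They conjectured in their Section 3.1 that a similar bound holds without this restriction. Theorem~\ref{thm:ls} proves the conjecture in a stronger form.

\medskip
The lower bound of \citet[Theorem 2]{hutter2020} lacks the logarithms in $\Psi$. Our next result shows that, for square matrices, they are necessary even when the orders are known.

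\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Fix $0<\beta<2$. Let $n_1=n_2=n$, let the entries of $Z$ be i.i.d.\ $N(0,\sigma^2)$, and let $0\le V\le\sigma n^\beta$. Then
\[
\inf_{\widehat X}\ \sup_{X^*\in\M,\ V(X^*)\le V}\E\|\widehat X-X^*\|_\F^2\ge c_\beta\big\{\sigma^2n+\Psi(V)\big\}.
\]
\end{theorem}

Some upper limit on $V$ is needed, since at $V=\sigma n^2$ the right side exceeds the risk of $Y$ itself for large $n$.

\section{The rate in polynomial time}\label{sec:comp}
In this section $n_1=n_2=n\ge4$. We represent an order by its first and last $e$ elements, for each dyadic size $e$. Put
\[
K=\lceil\log_2\lfloor n/2\rfloor\rceil+1\le\log_2n+1,\qquad e_k=\min\{2^{k-1},\lfloor n/2\rfloor\}\quad(k\in[K]).
\]
A family of vectors $(a_i^k)_{i\in[n],k\in[K]}$ is \emph{admissible} if, for all $i,k,k'$,
\begin{equation}\label{eq:adm}
\|a_i^k\|\le1,\quad \sum_ia_i^k=0,\quad
\sum_{i,i'}|\langle a_i^k,a_{i'}^k\rangle|\le4e_k^2,\quad
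\sum_i\langle a_i^k,a_i^{k'}\rangle=2\min\{e_k,e_{k'}\}.
\end{equation}
Every order gives an admissible family of scalars: set $a_i^k=-1$ on its first $e_k$ elements, $a_i^k=1$ on its last $e_k$ elements, and $a_i^k=0$ elsewhere. The third constraint is of the kind used for sparse PCA by \citet{daspremont2007}.

Let $\mathcal G$ be the set of joint Gram matrices of two admissible families $(a_i^k)$ and $(b_j^l)$ in a common Euclidean space. It is the compact feasible set of a semidefinite program of order $2nK$. For $G\in\mathcal G$ and $M\in\R^{n\times n}$, define the linear objectives
\[
\Phi_p(M;G)=\sum_{k,l=1}^K\frac{p_k}{\sqrt{e_ke_l}}\sum_{i,j=1}^nM_{ij}\langle a_i^k,b_j^l\rangle,
\qquad p\in\mathcal P=\{p\in\mathbb Z_{\ge0}^K:\|p\|^2\le4K\}.
\]

\begin{algorithm}[H]
\caption{Multiscale ordering}\label{alg}
\begin{algorithmic}
\State \textbf{INPUT:} Matrix $Y\in\R^{n\times n}$.
\State $\phi_p\gets\max_{G\in\mathcal G}\Phi_p(Y;G)$ for each $p\in\mathcal P$.
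\State $\widehat G\gets$ a minimizer of $\max_{p\in\mathcal P}\{\phi_p-\Phi_p(Y;G)\}$ over $G\in\mathcal G$, with vectors $(a_i^k),(b_j^l)$.
\For{$l=1,\dots,K$}
\State $(\lambda_q,v_q)_{q\le4}\gets$ the four leading eigenpairs of $\big(\langle b_j^l,b_{j'}^l\rangle/e_l\big)_{j,j'}$.
\State $\mathcal W_l\gets\{0\}\cup\{\pm\sqrt{\lambda_q}\,v_q:q\le4\}$.
\EndFor
\State For each $w\in\mathcal W_1+\dots+\mathcal W_K$, choose $P_w$ such that $P_w^\top Yw$ is nondecreasing.
\State \textbf{OUTPUT:} The list $\mathcal L(Y)$ of all the permutations $P_w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:order}
Let $Y=P^*AQ^{*\top}+Z$, where $A\in\M$ and $Z$ is any matrix. Then $\mathcal L(Y)$ contains a permutation $P$ with
\[
\|(P-P^*)JAJ\|_\F\le C\sqrt{\log n}\,\|Z\|.
\]
\end{theorem}

\noindent\textbf{No conditions on the signal or the noise.}
Theorem~\ref{thm:order} is deterministic. It needs no separation between rows, no spectral gap and no bound on $V(A)$. Centering is unavoidable, since the additive part of $A$ carries no information about the order.

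\medskip
Our estimator is
\[
\widetilde X\in\arg\min\big\{\|Y-X\|_\F:\ X\in P\M Q^\top,\ P\in\mathcal L(Y),\ Q\in\mathcal L(Y^\top)\big\}.
\]
It belongs to $\Mbar$ and uses neither $\sigma$ nor $V(X^*)$.

\begin{corollary}\label{cor:poly}
Under \eqref{eq:model}, $\ \E\|\widetilde X-X^*\|_\F^2\le C\{\sigma^2n\log n+\Psi(V(X^*))\}$.
\end{corollary}

\begin{remark}[Computational cost]
Every $p\in\mathcal P$ has $\sum_kp_k\le2K$, so $|\mathcal P|\le\binom{3K}{K}\le8n^3$. Also $|\mathcal L(Y)|\le9^K\le9n^{3.2}$. Projection onto $P\M Q^\top$ is a convex quadratic program. Thus $\widetilde X$ is computed by polynomially many convex programs of polynomial size. As is customary, we treat these programs and the eigendecompositions as solved exactly. The exponent is too large for practical use.
\end{remark}

We now show that the factor $\log n$ in Corollary~\ref{cor:poly} is necessary for low-degree polynomials.

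\begin{theorem}[Low-degree lower bound]\label{thm:lowdeg}
Let $n$ be sufficiently large and let the entries of $Z$ be i.i.d.\ $N(0,\sigma^2)$. There is a prior on $\{X\in\Mbar:V(X)\le\sigma,\ \max_{i,j}|X_{ij}|\le\sigma\}$ with the following property. If $X^*$ is drawn from it, and the entries of $f:\R^{n\times n}\to\R^{n\times n}$ are polynomials of degree at most $D\le n^{1/8}$, then
\[
\E\|f(Y)-X^*\|_\F^2\ \ge\ \E\|X^*\|_\F^2-C\sigma^2(D+1)\log^2n\ \ge\ c\,\sigma^2n\log n .
\]
\end{theorem}

\noindent\textbf{Size of the gap.}
Take Gaussian noise and the class $\{X\in\Mbar:V(X)\le V\}$, with $\sigma\le V\le\sigma n^\beta$. By Theorems~\ref{thm:ls} and~\ref{thm:minimax}, the minimax risk is of order $\sigma^2n+\Psi(V)$. By Theorems~\ref{thm:minimax} and~\ref{thm:lowdeg}, polynomials of degree $n^{1/8}$ have worst-case risk at least of order $\sigma^2n\log n+\Psi(V)$, and $\widetilde X$ attains this order. The ratio of the two rates is of order $\log n$ for $V\le\sigma\sqrt n/\log^{3/2}n$. It is bounded for $V\ge\sigma\sqrt n$, where $\widetilde X$ is minimax optimal up to a constant.

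\medskip\noindent\textbf{Proof techniques.}
The prior is a sum of about $\log n$ sparse spikes with nested supports, each of strength a small multiple of $\sigma\sqrt n$. A proof that lost a power of $D$ in this strength would erase the gap. To avoid such a loss, we adapt the dual certificate that \citet{sohn2025} built for a single planted submatrix. A new difficulty is that the spikes together are easy to detect from $\|Y\|_\F$, so the low-degree likelihood ratio is unbounded. We bound the connected terms of its expansion by taking a high root of the whole expansion.

\begin{remark}[Scope of Theorem~\ref{thm:lowdeg}]
The theorem is unconditional, but it concerns polynomial estimators. These are a standard model of efficient estimation \citep{schramm2022}. The theorem is therefore evidence, and not a proof, that no polynomial-time algorithm improves on Corollary~\ref{cor:poly}. We also do not claim that $\widetilde X$ is itself a low-degree polynomial.
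\end{remark}

\section{Discussion}
Hidden orders do not change the minimax rate for square Monge matrices, in the range of Theorem~\ref{thm:minimax}. For efficient estimation they turn the term $\sigma^2n$ into $\sigma^2n\log n$, and low-degree polynomials cannot avoid this. The same logarithm appeared in the earlier analysis of least squares, but for an unrelated reason. There it counted permutations and was removable. Here it counts the scales at which a spike can hide below the operator norm of the noise.

\medskip\noindent\textbf{Future work.}
\emph{(i) Reductions.} It would be valuable to derive the gap from a standard hardness assumption. The reduction would have to lose less than a logarithm. \emph{(ii) Rectangular matrices.} Theorem~\ref{thm:ls} covers all shapes, but we do not know the size of the gap when $n_1\gg n_2$. \emph{(iii) Faster algorithms.} We do not know whether Theorem~\ref{thm:order} can be achieved at the cost of a few singular value decompositions.

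\begin{thebibliography}{99}
\bibitem[Blei et al.(2007)]{blei2007} Blei, R., Gao, F., and Li, W.~V. (2007). Metric entropy of high dimensional distributions. \emph{Proceedings of the American Mathematical Society}, 135(12).
\bibitem[Burkard et al.(1996)]{burkard1996} Burkard, R.~E., Klinz, B., and Rudolf, R. (1996). Perspectives of Monge properties in optimization. \emph{Discrete Applied Mathematics}, 70(2).
\bibitem[d'Aspremont et al.(2007)]{daspremont2007} d'Aspremont, A., El Ghaoui, L., Jordan, M.~I., and Lanckriet, G.~R.~G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49(3).
\bibitem[Fang et al.(2021)]{fang2021} Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Annals of Statistics}, 49(2).
\bibitem[Flammarion et al.(2019)]{flammarion2019} Flammarion, N., Mao, C., and Rigollet, P. (2019). Optimal rates of statistical seriation. \emph{Bernoulli}, 25(1).
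\bibitem[H\"utter et al.(2020)]{hutter2020} H\"utter, J.-C., Mao, C., Rigollet, P., and Robeva, E. (2020). Estimation of Monge matrices. \emph{Bernoulli}, 26(4). Numbering as in arXiv:1904.03136.
\bibitem[Kunisky et al.(2019)]{kunisky2019} Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Mao et al.(2020)]{mao2020} Mao, C., Pananjady, A., and Wainwright, M.~J. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. \emph{Annals of Statistics}, 48(6).
\bibitem[Pilliat et al.(2024)]{pilliat2024} Pilliat, E., Carpentier, A., and Verzelen, N. (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem[Schramm and Wein(2022)]{schramm2022} Schramm, T. and Wein, A.~S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50(3).
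\bibitem[Sohn and Wein(2025)]{sohn2025} Sohn, Y. and Wein, A.~S. (2025). Sharp phase transitions in estimation with low-degree polynomials. In \emph{ACM Symposium on Theory of Computing}.
\bibitem[Temlyakov(1995)]{temlyakov1995} Temlyakov, V.~N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. \emph{Journal of Complexity}, 11(2).
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yang and Barron(1999)]{yang1999} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5).
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:stat}}
For $a\le n_1$ and $b\le n_2$, define
\[
\mathcal D_{a,b}=\Big\{\sum_{s\le a,\,t\le b}\nu_{st}\one_{\le s}\one_{\le t}^\top:\ \sum_{s,t}|\nu_{st}|\le1\Big\}.
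\]
The proofs use two entropy bounds from Appendix~\ref{app:aux}. Lemma~\ref{lem:ordered} concerns $\mathcal D_{a,b}$, and Lemma~\ref{lem:orbit} concerns the rearrangements of a single anti-Monge matrix.

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Write $V=V(X^*)$ and $\Lambda=\sqrt{n_1n_2\log n_1}\,\log n_2$, so that $\Psi(V)=(\sigma^2V\Lambda)^{2/3}$. For $r>0$ let $\mathcal T_r=\Mbar\cap\ball(X^*,r)$. Let $\mathcal A_r$ be the set of $A\in\M$ such that $PAQ^\top=JXJ$ for some $X\in\mathcal T_r$ and some $P,Q$. Every such $A$ satisfies $A=JAJ$.

\medskip\noindent\textbf{Step 1.} We bound the entropy of $\mathcal A_r$. Take $A\in\mathcal A_r$, with $X,P,Q$ as above. Its coefficients in \eqref{eq:rep} have total mass $V(X)\le V+2r$. Away from the first and last rows we can do better. Put
\[
m=\lfloor\sqrt{n_1}\rfloor\le n_1/2,\qquad x=(\one_{>n_1-m}-\one_{\le m})/m,\qquad y=\one_{>n_2-1}-\one_{\le1}.
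\]
Then $\langle x,h_s\rangle=\min\{1,d_s/m\}$, $\langle y,h_t\rangle=1$ and $\|x\|\|y\|=2/\sqrt m$. The number $(Px)^\top X^*(Qy)$ is an average of $m$ of the differences that define $V(X^*)$. Therefore
\[
\sum_{s:\,d_s\ge m}\sum_t\mu_{st}\le x^\top Ay=(Px)^\top X(Qy)\le V+2r/\sqrt m .
\]
Split \eqref{eq:rep} into the terms with $d_s\ge m$, with $s<m$ and with $s>n_1-m$. This gives
\[
\mathcal A_r\subset J\big\{(V+2r/\sqrt m)\mathcal D_{n_1,n_2}+(V+2r)\mathcal D_{m,n_2}+(V+2r)\mathcal D'_{m,n_2}\big\}J,
\]
where the prime denotes reversal of the row order. By Lemma~\ref{lem:ordered} and $\Lambda\le Cn_1^{5/4}$,
\[
H(\mathcal A_r,\eta)\le\frac{C\Lambda}{\eta}\Big(V+\frac r{\sqrt m}+r\sqrt{\frac m{n_1}}\Big)\le\frac{C(V\Lambda+rn_1)}\eta .
\]

\noindent\textbf{Step 2.} We bound the entropy of $\mathcal T_r$. Let $\eta\le r$, and cover $\mathcal A_r$ at radius $\eta/3$ with centers in $\mathcal A_r$. If $JXJ=PAQ^\top$ and $A_0$ is the center nearest to $A$, then $PA_0Q^\top$ is within $\eta/3$ of $JXJ$. In particular it lies in $\ball(JX^*J,2r)$. For each $A_0$, Lemma~\ref{lem:orbit} covers all such matrices at radius $\eta/3$, with entropy at most $Cn_1\log(er/\eta)$.

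The additive part $X-JXJ$ lies in a ball of radius $r$ in a space of dimension less than $2n_1$. Covering it at radius $\eta/3$ costs the same order. Since $\log(er/\eta)\le r/\eta$, we obtain
\[
H(\mathcal T_r,\eta)\le C(V\Lambda+rn_1)/\eta\qquad(0<\eta\le r).
\]

\noindent\textbf{Step 3.} Put $r_0^2=C_1\{\sigma^2(n_1+u)+\Psi(V)\}$ and $r_j=2^jr_0$. Apply Lemma~\ref{lem:standard}(a) to each $\mathcal T_{r_j}$, with $u+j$ in place of $u$. With probability at least $1-4e^{-u}$, for all $j\ge0$,
\[
\sup_{X\in\mathcal T_{r_j}}|\langle Z,X-X^*\rangle|\le C\sigma\Big(\sqrt{r_jV\Lambda}+r_j\sqrt{n_1+u+j}\Big)\le\frac{r_j^2}{16},
\]
provided $C_1$ is large enough. For a given $X\in\Mbar$, take the least $j$ with $X\in\mathcal T_{r_j}$ to get
\[
|\langle Z,X-X^*\rangle|\le\tfrac14\|X-X^*\|_\F^2+\tfrac1{16}r_0^2 .
\]
The assumption $\|Y-\widehat X\|_\F\le\|Y-X'\|_\F$ is equivalent to
\[
\|\widehat X-X^*\|_\F^2\le\|X'-X^*\|_\F^2+2\langle Z,\widehat X-X^*\rangle-2\langle Z,X'-X^*\rangle .
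\]
The last two displays give \eqref{eq:oracle}. For $\widehat X_{\rm LS}$, take $X'=X^*$ and integrate over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The additive matrices form a subspace of $\M$ of dimension $2n-1$ on which the variation vanishes. This gives the lower bound $\sigma^2(2n-1)$. It remains to prove the bound $c_\beta\Psi(V)$ when $V\ge\sigma$ and $n$ exceeds a constant depending on $\beta$.

We use the Riesz products of \citet{temlyakov1995}. The corresponding entropy bound on the unit square appears in \citet{blei2007}; we need a packing that remains separated on the grid.

\medskip\noindent\textbf{Step 1.} Let $k$ be the least power of $16$ with $k\ge C_0(Vn/\sigma)^{2/3}$, where $C_0=C_0(\beta)\ge1$ is chosen below. Then $n^{2/3}\le k\le16C_0n^{2(1+\beta)/3}$. A \emph{shape} is a pair $(a,b)$ of powers of $16$ with $ab=k$ and $1\le a,b\le n/8$. For large $n$, the number $\ell$ of shapes is at least $c_\beta\log n$, with $c_\beta$ independent of $C_0$.

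The Fej\'er kernel $F_a(x)=a^{-1}\sum_{|j|<a}(1-|j|/a)e^{2\pi\mathrm ijx}$ is nonnegative, and $\sum_{p=1}^aF_a(x-p/a)=1$. For each shape and each $\varepsilon^{ab}\in\{\pm1\}^{a\times b}$, put
\[
f^{ab}_\varepsilon(x,y)=\cos(4\pi ax)\cos(4\pi by)\sum_{p,q}\varepsilon^{ab}_{pq}F_a(x-p/a)F_b(y-q/b).
\]
Then $|f_\varepsilon^{ab}|\le1$, and its frequencies lie in $I_{ab}=\{(j,j'):a<|j|<3a,\ b<|j'|<3b\}$. The weights $1-|j|/a$ are at least $1/2$ on a complete set of residues modulo $a$. Parseval's identity therefore gives
\[
\|f_\varepsilon^{ab}-f_{\tilde\varepsilon}^{ab}\|_{L^2([0,1]^2)}^2\ge\|\varepsilon^{ab}-\tilde\varepsilon^{ab}\|_\F^2/(64k).
\]
By the Varshamov--Gilbert bound, there is a set $\mathcal E\subset\{\pm1\}^{k\ell}$ with $\log|\mathcal E|\ge c_1k\ell$ and pairwise Hamming distances at least $k\ell/8$. For distinct members of $\mathcal E$, the sum of the last display over all shapes is at least $\ell/128$.

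\medskip\noindent\textbf{Step 2.} Let $R_\varepsilon=\prod_{(a,b)}(1+f_\varepsilon^{ab})\ge0$. Consider a nonconstant term in the expansion of this product. Let $\bar a$ and $\bar b$ be the largest $a$ and the largest $b$ among its factors. Its frequencies satisfy
\[
0.8\bar a<|j|<3.2\bar a<n/2,\qquad 0.8\bar b<|j'|<3.2\bar b<n/2 .
\]
Hence there is no aliasing on the $n\times n$ grid, and $R_\varepsilon$ has average $1$ on every row and column of the grid. If such a frequency lies in $I_{ab}$, then $a\ge\bar a$ and $b\ge\bar b$. A term with two or more factors has $\bar a\bar b>k$, so this is impossible for it. Thus $R_\varepsilon$ and $f^{ab}_\varepsilon$ have the same Fourier coefficients on $I_{ab}$.

Define
\[
X^\varepsilon_{st}=\frac V{n^2}\sum_{x=1}^s\sum_{y=1}^tR_\varepsilon(x/n,y/n).
\]
Then $X^\varepsilon\in\M$ and $V(X^\varepsilon)\le V$. The matrix $X^\varepsilon-X^{\tilde\varepsilon}$ vanishes on its last row and last column. Its cyclic backward mixed difference is therefore $Vn^{-2}(R_\varepsilon-R_{\tilde\varepsilon})$ on the grid. On $I_{ab}$, taking this difference multiplies Fourier coefficients by a number of modulus at most $4\pi^2|jj'|/n^2\le36\pi^2k/n^2$. By Parseval's identity and Step 1, distinct members of $\mathcal E$ satisfy
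\[
\|X^\varepsilon-X^{\tilde\varepsilon}\|_\F\ge\delta:=cVn\sqrt\ell/k .
\]

\noindent\textbf{Step 3.} We localize the packing as in \citet{yang1999}. After reversing rows and columns, every $X^\varepsilon$ lies in $V\mathcal D_{n,n}$. By Lemma~\ref{lem:ordered}, the entropy of this set at radius $C_2\delta$ is at most $Ck\log^{3/2}n/(C_2\sqrt\ell)$. This is at most $c_1k\ell/2$ for a large enough $C_2=C_2(\beta)$. So some ball of radius $C_2\delta$ contains at least $\exp(c_1k\ell/2)$ of the matrices $X^\varepsilon$.

Within this ball, the Kullback--Leibler divergences are at most $2C_2^2\delta^2/\sigma^2\le CC_2^2k\ell/C_0^3$. For $C_0$ large enough, Fano's inequality bounds the minimax risk from below by $c\delta^2\ge c_\beta(\sigma^2Vn)^{2/3}\log n$.
\end{proof}

\section{Proofs in Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The argument allows any tie-breaking in Algorithm~\ref{alg}, so we may relabel and assume $P^*=Q^*=I$.

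The \emph{level} $k(s)$ of a cut $s$ is the least $k$ with $e_k\ge d_s$. Both $e_k$ and the numbers $d_s$ of level $k$ lie in $(2^{k-2},2^{k-1}]$. Write $\omega(x,y)=\min\{x,y\}/\sqrt{xy}$. If $x$ and $y$ lie in the intervals of levels $k$ and $l$, then
\begin{equation}\label{eq:omega}
2^{-(1+|k-l|)/2}\le\omega(x,y)\le2^{(1-|k-l|)/2},\qquad\text{and}\qquad\sum_{j\in\mathbb Z}2^{(1-|j|)/2}\le9 .
\end{equation}
Put $g_s=h_s/\sqrt{d_s}$ and $m_{st}=\mu_{st}\sqrt{d_sd_t}\ge0$, so that $JAJ=\sum_{s,t}m_{st}g_sg_t^\top$. For $s\le s'$ we have $\langle h_s,h_{s'}\rangle=s(n-s')/n$. Hence
\begin{equation}\label{eq:gram}
0\le\langle g_s,g_{s'}\rangle\le\omega(d_s,d_{s'})\le1 .
\end{equation}

\noindent\textbf{Step 1.} We show that $\widehat G$ is nearly optimal for $A$ under every $p$. For $G\in\mathcal G$, define
\[
x_s^k=\frac{\sum_{i>s}a_i^k}{\min\{e_k,d_s\}},\qquad y_t^l=\frac{\sum_{j>t}b_j^l}{\min\{e_l,d_t\}} .
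\]
These vectors have norm at most $1$. Indeed,
\[
\sum_{i>s}a_i^k=-\sum_{i\le s}a_i^k=\frac12\Big(\sum_{i>s}a_i^k-\sum_{i\le s}a_i^k\Big),
\]
and \eqref{eq:adm} bounds the norms of the three expressions by $n-s$, $s$ and $e_k$. The additive part of $A$ does not contribute to $\Phi_p$, so
\begin{equation}\label{eq:signal}
\Phi_p(A;G)=\sum_{s,t}m_{st}\sum_{k,l}p_k\,\omega(e_k,d_s)\,\omega(e_l,d_t)\,\langle x_s^k,y_t^l\rangle .
\end{equation}
Let $G^*$ be the Gram matrix of the scalar families given by the true orders. For $G^*$, all inner products in \eqref{eq:signal} equal $1$. Thus $G^*$ maximizes $\Phi_p(A;\cdot)$ for every $p$ at once.

By the last constraint in \eqref{eq:adm} and by \eqref{eq:omega},
\[
\sum_i\Big\|\sum_k\frac{p_ka_i^k}{\sqrt{e_k}}\Big\|^2\le18\|p\|^2\le72K,\qquad
\sum_j\Big\|\sum_l\frac{b_j^l}{\sqrt{e_l}}\Big\|^2\le18K .
\]
So $|\Phi_p(Z;G)|\le36K\|Z\|$ for all $p$ and $G$. It follows that $\phi_p-\Phi_p(Y;G^*)\le72K\|Z\|$ for every $p$. By its definition, $\widehat G$ satisfies the same inequalities. Since $\phi_p\ge\Phi_p(Y;G^*)$,
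\begin{equation}\label{eq:deficit}
\Phi_p(A;G^*)-\Phi_p(A;\widehat G)\le144K\|Z\|\qquad\text{for all }p\in\mathcal P .
\end{equation}
From now on all vectors refer to $\widehat G$.

\medskip\noindent\textbf{Step 2.} We show that the cuts missed by $\widehat G$ carry little signal. Let $\epsilon=1/1800$. The \emph{window} of a column cut $t$ is $\{l\in[K]:|l-k(t)|\le19\}$. Call $t$ \emph{good} if
\begin{equation}\label{eq:good}
\langle y_t^l,y_t^{l'}\rangle\ge1-\epsilon\quad\text{for all $l,l'$ in its window, including $l=l'$,}
\end{equation}
and \emph{bad} otherwise.

Suppose that some $x$ with $\|x\|\le1$ has $\langle x,y_t^l\rangle\ge1-\epsilon/4$ throughout the window. Then $\|y_t^l+y_t^{l'}\|\ge2-\epsilon/2$, and squaring gives \eqref{eq:good}. So for each bad $t$ and each $s$, some $l$ in the window has $1-\langle x_s^{k(s)},y_t^l\rangle>\epsilon/4$. For this $l$, \eqref{eq:omega} gives $\omega(e_{k(s)},d_s)\omega(e_l,d_t)\ge2^{-11}$.

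Define $M\in\R^K$ by $M_k=\sum_{s:k(s)=k}\sum_{t\text{ bad}}m_{st}$. When the left side of \eqref{eq:deficit} is expanded by \eqref{eq:signal}, every term is nonnegative. Keeping only the terms just described gives $\langle p,M\rangle\le CK\|Z\|$ for all $p\in\mathcal P$. If $M\ne0$, the vector with entries $p_k=\lceil\sqrt KM_k/\|M\|\rceil$ belongs to $\mathcal P$. Hence
\begin{equation}\label{eq:bad}
\|M\|\le C\sqrt K\,\|Z\| .
\end{equation}

\noindent\textbf{Step 3.} We show that good cuts at nearby levels point in the same direction. Let $t<t'$ be good, with $|k(t)-k(t')|\le18$. The level $l_*=\max\{1,\min\{k(t),k(t')\}-1\}$ lies in both windows, and $e:=e_{l_*}\le\min\{d_t,d_{t'}\}$. Write $y=y_t^{l_*}$ and $y'=y_{t'}^{l_*}$.

The sums of $b_j^{l_*}$ over $j\le t$, over $t<j\le t'$ and over $j>t'$ are $-ey$, $e(y-y')$ and $ey'$. Grouping the third constraint in \eqref{eq:adm} by these three blocks gives
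\begin{align*}
4&\ge\|y\|^2+\|y'\|^2+2|\langle y,y'\rangle|+\|y-y'\|^2+2|\langle y,y-y'\rangle|+2|\langle y',y-y'\rangle|\\
&\ge\|y+y'\|^2+3\|y-y'\|^2=2\|y\|^2+2\|y'\|^2+2\|y-y'\|^2 .
\end{align*}
By \eqref{eq:good}, this implies $\|y-y'\|\le\sqrt{2\epsilon}$. Also by \eqref{eq:good}, changing the level within a window moves $y_t^l$ by at most $\sqrt{2\epsilon}$. Therefore, for every $l$ in both windows,
\begin{equation}\label{eq:consistent}
\|y_t^l-y_{t'}^l\|\le3\sqrt{2\epsilon}=1/10 .
\end{equation}

\noindent\textbf{Step 4.} We find $w\in\mathcal W_1+\dots+\mathcal W_K$ such that
\begin{equation}\label{eq:w}
Jw=w,\qquad\|w\|^2\le18K,\qquad|\langle w,g_t\rangle|\le9\ \text{ for all }t,\qquad\langle w,g_t\rangle\ge\tfrac1{20}\ \text{ for good }t .
\end{equation}
Let $B_l$ be the matrix with rows $b_j^l/\sqrt{e_l}$. Write its singular value decomposition as $B_l=\sum_q\sqrt{\lambda_q}\,v_q\zeta_q^\top$, with the eigenpairs used by the algorithm. By \eqref{eq:adm}, $\sum_q\lambda_q=2$, so $\lambda_q\le2/5$ for $q\ge5$.

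If no good cut has level $l$, put $\zeta^l=0$. Otherwise fix one such cut $t_l$, and write $y=y_{t_l}^l$. Up to sign, $y$ is the average of $d_{t_l}>e_l/2$ of the vectors $b_j^l$. By the Cauchy--Schwarz inequality,
\[
\sum_q\lambda_q\langle y,\zeta_q\rangle^2=\|B_ly\|^2\ge\frac{d_{t_l}}{e_l}\|y\|^4\ge\frac{(1-\epsilon)^2}2\ge0.49 .
\]
The terms with $q\ge5$ contribute at most $0.4$. Hence $\langle y,\zeta_q\rangle^2\ge0.045$ for some $q\le4$ with $\lambda_q>0$. Choose $\zeta^l=\pm\zeta_q$ so that $\langle y,\zeta^l\rangle\ge1/5$.

Put $w^l=B_l\zeta^l\in\mathcal W_l$ and $w=\sum_lw^l$. The first three constraints in \eqref{eq:adm} give $\|w^l\|_\infty\le e_l^{-1/2}$, $Jw^l=w^l$ and $\|w^l\|_1\le2\sqrt{e_l}$. Thus $\langle w^l,w^{l'}\rangle\le2\omega(e_l,e_{l'})$, and $\|w\|^2\le18K$. Next,
\[
\langle w,g_t\rangle=\sum_l\omega(e_l,d_t)\langle y_t^l,\zeta^l\rangle ,
\]
which is at most $9$ in absolute value by \eqref{eq:omega}.

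Now let $t$ be good. If $|l-k(t)|\le18$, then either $\zeta^l=0$, or \eqref{eq:consistent} gives $\langle y_t^l,\zeta^l\rangle\ge1/10$. So these terms are nonnegative, and the term $l=k(t)$ is at least $1/(10\sqrt2)>0.07$. The remaining terms have total absolute value at most $2\sum_{j\ge19}2^{(1-j)/2}<0.02$. This proves \eqref{eq:w}.

\medskip\noindent\textbf{Step 5.} We show that $P=P_w$ has the required accuracy. Write $JAJ=A_{\rm g}+A_{\rm b}$, where the two matrices collect the terms $m_{st}g_sg_t^\top$ with $t$ good and with $t$ bad. By \eqref{eq:omega}, \eqref{eq:gram} and \eqref{eq:w},
\[
\|A_{\rm b}\|_\F^2\le\sum_{k,k'}2^{(1-|k-k'|)/2}M_kM_{k'}\le9\|M\|^2,\qquad\text{and likewise}\qquad\|A_{\rm b}w\|\le27\|M\| .
\]
Let $z=A_{\rm g}w$. For $i<i'$, row $i'$ minus row $i$ of $A_{\rm g}$ has the form $\sum_{t\text{ good}}c_tg_t$ with $c_t\ge0$. Its norm is at most $\sum_tc_t\le20(z_{i'}-z_i)$. So $z$ is nondecreasing, and
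\[
\|(P-I)A_{\rm g}\|_\F\le20\|Pz-z\| .
\]
The vector $\hat z=JYw=z+A_{\rm b}w+JZw$ differs from $Yw$ by a constant, so $P^\top\hat z$ is nondecreasing. Lemma~\ref{lem:standard}(c) gives $\|Pz-\hat z\|=\|z-P^\top\hat z\|\le\|z-\hat z\|$. Hence $\|Pz-z\|\le2\|z-\hat z\|$, and
\[
\|(P-I)JAJ\|_\F\le40\big(27\|M\|+\sqrt{18K}\,\|Z\|\big)+6\|M\| .
\]
The theorem follows from \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Write $X^*=P^*AQ^{*\top}$ with $A\in\M$. Apply Theorem~\ref{thm:order} to $Y$ and to $Y^\top$, obtaining $P\in\mathcal L(Y)$ and $Q\in\mathcal L(Y^\top)$. The matrix $X'=(X^*-JX^*J)+P(JAJ)Q^\top$ lies in $P\M Q^\top$, and
\[
\|X'-X^*\|_\F\le\|(P-P^*)JAJ\|_\F+\|JAJ(Q-Q^*)^\top\|_\F\le C\sqrt{\log n}\,\|Z\| .
\]
Since $\|Y-\widetilde X\|_\F\le\|Y-X'\|_\F$, the uniform bound \eqref{eq:oracle} applies to this data-dependent pair. Integrate it over $u$, and use the standard net bound $\E\|Z\|^2\le C\sigma^2n$.
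\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
By scaling, take $\sigma=1$. We write $X$ for $X^*$.

\medskip\noindent\textbf{Step 1.} We construct the prior. Let $L=\lfloor\frac18\log_2n\rfloor$ and $\rho_a=2^{-a}n^{-1/8}$ for $a\in[L]$. Let $U$ be uniform on $(0,1)$, and let $\tau$ be an independent uniform sign. Define the random label
\[
\xi=\tau\big(\rho_a^{-1/2}\one\{U\le\rho_a\}\big)_{a\in[L]}\in\R^L .
\]
It is symmetric, vanishes with probability $1-\rho_1$, and satisfies $\|\xi\|^2\le2/\rho_L\le2n^{1/4}$. Its covariance is $\Sigma=(2^{-|a-b|/2})_{a,b}$, so $\|\Sigma\|\le6$ and $\|\Sigma\|_\F^2\ge L$.

Give the rows and the columns independent copies $\xi_i$ and $\chi_j$ of this label, and set
\[
X_{ij}=\lambda\langle\xi_i,\chi_j\rangle,\qquad\lambda=\gamma/\sqrt n ,
\]
where the absolute constant $\gamma\le1/8$ is fixed in Step 4. Every coordinate of $\xi$ is a nondecreasing function of $\tau/U$. After rows and columns are sorted by this quantity, $X$ is a sum of outer products of nondecreasing vectors. Hence $X\in\Mbar$. Moreover $|X_{ij}|\le2\gamma n^{-1/4}$, so $V(X)\le1$, and
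\begin{equation}\label{eq:energy}
\E\|X\|_\F^2=n^2\lambda^2\|\Sigma\|_\F^2\ge\gamma^2nL .
\end{equation}

\noindent\textbf{Step 2.} We reduce the problem to a sum over connected graphs. View a multi-index $\alpha\in\mathbb Z_{\ge0}^{n\times n}$ as a bipartite multigraph with $|\alpha|$ edges and no isolated vertices. Put
\[
q_\alpha=\frac{(\E X^\alpha)^2}{\alpha!},\qquad S=\sum_{\alpha\text{ connected},\ 1\le|\alpha|\le D+1}q_\alpha .
\]
We claim that
\begin{equation}\label{eq:mmse}
\E\|f(Y)-X\|_\F^2\ge\E\|X\|_\F^2-2(D+1)S .
\end{equation}
Let $\He_\alpha$ denote the products of monic Hermite polynomials. They satisfy
\[
\E\,\He_\alpha(Z)\He_\beta(Z)=\alpha!\,\one\{\alpha=\beta\},\qquad
\He_\beta(X+Z)=\sum_{\alpha\le\beta}\binom\beta\alpha X^{\beta-\alpha}\He_\alpha(Z).
\]
Fix $(i,j)$, and let $\alpha^+$ denote $\alpha$ with one more copy of the edge $(i,j)$. Let $\mathcal C$ be the set of $\alpha$ with $|\alpha|\le D$ and $\alpha^+$ connected. Let $N_\alpha$ be the event that all vertices of $\alpha^+$ have label zero. For $\alpha\in\mathcal C$ and large $n$, we have $\mathbb P(N_\alpha)\ge(1-\rho_1)^{D+2}\ge1/2$. Following the method of \citet{sohn2025}, define
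\[
W_{ij}=\sum_{\alpha\in\mathcal C}\frac{\E X^{\alpha^+}}{\alpha!}\,\He_\alpha(Z)\,\frac{\one_{N_\alpha}}{\mathbb P(N_\alpha)} .
\]
For $|\beta|\le D$,
\[
\E[\He_\beta(Y)W_{ij}]=\sum_{\alpha\in\mathcal C,\ \alpha\le\beta}\binom\beta\alpha\,\E[X^{\alpha^+}]\;\E[X^{\beta-\alpha}\mid N_\alpha].
\]
A term vanishes if some edge of $\beta-\alpha$ touches a vertex of $\alpha^+$. Exactly one $\alpha$ remains, namely the one for which $\alpha^+$ is the component of $\beta^+$ containing the edge $(i,j)$. For this $\alpha$ the binomial coefficient is $1$, and $\alpha^+$ and $\beta-\alpha$ involve independent labels. The sum therefore equals $\E X^{\beta^+}=\E[\He_\beta(Y)X_{ij}]$. By linearity, $\E\langle f(Y),X\rangle=\E\langle f(Y),W\rangle$.

Since $Z$ is independent of the labels, orthogonality gives
\[
\E W_{ij}^2\le2\sum_{\alpha\in\mathcal C}\frac{(\E X^{\alpha^+})^2}{\alpha!}=2\sum_{\alpha\in\mathcal C}\alpha^+_{ij}\,q_{\alpha^+} .
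\]
Summing over $(i,j)$ gives $\E\|W\|_\F^2\le2(D+1)S$. Finally,
\[
\E\|f(Y)-X\|_\F^2=\E\|X\|_\F^2+\E\|f(Y)-W\|_\F^2-\E\|W\|_\F^2 ,
\]
which proves \eqref{eq:mmse}.

\medskip\noindent\textbf{Step 3.} We bound $S$ by a root of a sum over all graphs. Let $r=L^2$ and $m_0=r(D+1)$. For large $n$, $m_0\le\sqrt n$. Enlarge the model to $2n$ rows and $2n$ columns, keeping $\lambda$ and the law of the labels unchanged. Let $T=\sum_{|\alpha|\le m_0}q_\alpha$, where the sum runs over all multigraphs in the enlarged model.

Choose $r$ vertex-disjoint connected multigraphs one after another, each with between $1$ and $D+1$ edges. At every stage at least $n$ rows and $n$ columns are unused. By exchangeability, the available choices have total weight at least $S$. The weight $q$ is multiplicative over vertex-disjoint unions, and each union arises from $r!$ sequences. Hence
\begin{equation}\label{eq:root}
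S^r\le r!\,T,\qquad\text{so that}\qquad S\le r\,T^{1/r}.
\end{equation}

\noindent\textbf{Step 4.} We bound $T$ by an overlap calculation, as in \citet{kunisky2019}. Let $X$ and $X'$ be independent draws from the enlarged model. By the multinomial theorem,
\[
T=\sum_{m=0}^{m_0}\frac{\E\langle X,X'\rangle^m}{m!},\qquad
\langle X,X'\rangle=\lambda^2\langle x,y\rangle,\qquad
x=\sum_{i=1}^{2n}\xi_i\otimes\xi_i',\quad y=\sum_{j=1}^{2n}\chi_j\otimes\chi_j' .
\]
The vectors $x,y\in\R^r$ are independent, symmetric and identically distributed. So the odd moments vanish.

For a fixed unit vector $v$, the variable $\langle x,v\rangle$ is a sum of $2n$ independent centered terms. Each is bounded by $2n^{1/4}$ and has variance at most $\|\Sigma\otimes\Sigma\|\le36$. For even $m$ with $2\le m\le\sqrt n$, Bernstein's inequality gives
\[
\big(\E\langle x,v\rangle^m\big)^{1/m}\le C\big(\sqrt{mn}+mn^{1/4}\big)\le C\sqrt{mn}.
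\]
Let $g,g'$ be independent standard Gaussian vectors in $\R^r$. The last display implies $\E\langle x,v\rangle^m\le(C_1n)^{m/2}\E\langle g,v\rangle^m$ for all $v\in\R^r$. Apply this first to $x$ given $y$, and then to $y$ given $g$. We obtain $\E\langle x,y\rangle^m\le(C_1n)^m\E\langle g,g'\rangle^m$.

Now fix $\gamma$ so that $C_1\gamma^2\le1/2$. Then
\[
T\le\E\exp\big(C_1\gamma^2\langle g,g'\rangle\big)=(1-C_1^2\gamma^4)^{-r/2}\le2^r .
\]
By \eqref{eq:root}, $S\le2L^2$. The theorem follows from \eqref{eq:energy} and \eqref{eq:mmse}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\subsection{Standard inequalities}

\begin{lemma}\label{lem:standard}
\begin{enumerate}[label=(\alph*)]
\item If $Z\sim\mathrm{subG}(\sigma^2)$ and $X_0\in\mathcal T\subset\ball(X_0,r)$, then with probability at least $1-2e^{-u}$,
\[
\sup_{X\in\mathcal T}|\langle Z,X-X_0\rangle|\le C\sigma\Big(\int_0^r\sqrt{H(\mathcal T,\eta)}\,d\eta+r\sqrt u\Big).
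\]
\item If $G$ has i.i.d.\ $N(0,1)$ entries, then $\eta\sqrt{H(\mathcal T,\eta)}\le C\,\E\sup_{X\in\mathcal T}\langle G,X\rangle$.
\item Sorting the entries of two vectors in the same direction does not increase their Euclidean distance.
\item Two nondecreasing vectors whose entries sum to zero have a nonnegative inner product.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are the inequalities of Dudley and Sudakov \citep[Theorems 8.1.6 and 7.4.1]{vershynin2018}. Part (c) is the rearrangement inequality, and part (d) is Chebyshev's sum inequality.

\subsection{Entropy bounds}

The first bound uses the spectral splitting of \citet{hutter2020}.

\begin{lemma}\label{lem:ordered}
For $a\le n_1$, $b\le n_2$ and $\eta>0$, we have $H(\mathcal D_{a,b},\eta)\le C\eta^{-1}\sqrt{ab\log n_1}\,\log n_2$.
\end{lemma}

\begin{proof}
Regard $\mathcal D_{a,b}$ as a subset of $\R^{a\times b}$. Let $\varphi_j(i)\propto\cos(\pi(j-1)(i-\frac12)/a)$, $j\in[a]$, be the orthonormal cosine basis of $\R^a$, and let $\varphi'_l$ be that of $\R^b$. Summing the cosines gives $|\langle\varphi_j,\one_{\le s}\rangle|\le C\sqrt a/j$.

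For $k>0$, let $\Pi$ be the projection onto the span of $\{\varphi_j\varphi_l'^\top:jl\le k\}$. Its rank is at most $\sum_{l\le b}k/l\le Ck\log n_2$, and
\[
\|(I-\Pi)(\one_{\le s}\one_{\le t}^\top)\|_\F^2\le Cab\sum_{l\le b}l^{-2}\sum_{j>k/l}j^{-2}\le\frac{Cab\log n_2}k .
\]
The set $\mathcal D_{a,b}$ is the convex hull of the $2ab$ matrices $\pm\one_{\le s}\one_{\le t}^\top$. So for any $B$ such that $\mathcal T=\mathcal D_{a,b}\cap\ball(B,2\eta)$ is nonempty,
\[
\E\sup_{X\in\mathcal T}\langle G,X\rangle\le C\eta\sqrt{k\log n_2}+C\sqrt{ab\log n_1\log n_2/k}.
\]
Take $k=\sqrt{ab\log n_1}/\eta$. Lemma~\ref{lem:standard}(b) gives $H(\mathcal T,\eta)\le Ck\log n_2$. Therefore
\[
H(\mathcal D_{a,b},\eta)\le H(\mathcal D_{a,b},2\eta)+C\eta^{-1}\sqrt{ab\log n_1}\,\log n_2 .
\]
Iterate this inequality, noting that the entropy vanishes at radius $\sqrt{ab}$.
\end{proof}

The second bound replaces the union bound over permutations.

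\begin{lemma}\label{lem:orbit}
Let $A=JAJ\in\M$, and let $\mathcal O=\{PAQ^\top\}$ be the set of its rearrangements. For every matrix $B$ and all $0<\eta\le R$,
\[
H(\mathcal O\cap\ball(B,R),\eta)\le Cn_1\log(eR/\eta).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first permute the rows only. Let $a_1,\dots,a_{n_1}$ be the rows of $A$. For $i<i'$, the vector $a_{i'}-a_i$ is nondecreasing and sums to zero. By Lemma~\ref{lem:standard}(d), for any $i_0<\dots<i_m$,
\[
\sum_{q=1}^m\|a_{i_q}-a_{i_{q-1}}\|^2\le\|a_{i_m}-a_{i_0}\|^2 .
\]
Let $\Gamma$ be a maximal $\delta$-separated set of rows, with $\delta=\eta/\sqrt{n_1}$. By the last display, a ball of radius $\rho$ contains at most $1+4\rho^2/\delta^2$ points of $\Gamma$. Hence, for every vector $b$ and every $\rho>0$,
\[
\sum_{x\in\Gamma}e^{-\|x-b\|^2/\rho^2}=\int_0^\infty e^{-v}\,\big|\{x\in\Gamma:\|x-b\|^2\le v\rho^2\}\big|\,dv\le1+\frac{4\rho^2}{\delta^2}.
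\]
Let $B'$ be any matrix, with rows $b_i'$, and suppose $PA\in\ball(B',R)$. Rounding each row of $PA$ to $\Gamma$ moves it by at most $\eta$, to a matrix in $\Gamma^{n_1}\cap\ball(B',2R)$. With $\rho^2=4R^2/n_1$, the number of such matrices is at most
\[
e^{n_1}\prod_{i=1}^{n_1}\sum_{x\in\Gamma}e^{-\|x-b'_i\|^2/\rho^2}\le\big\{e(1+16R^2/\eta^2)\big\}^{n_1}.
\]
Thus, for all $0<\eta\le R$, the matrices $PA$ in any ball of radius $R$ have entropy at most $Cn_1\log(eR/\eta)$ at radius $\eta$.

\medskip\noindent\textbf{Step 2.} We show that $PA$ lies in one of a few balls, whatever $Q$ is. Suppose $PAQ^\top\in\ball(B,R)$. Let $x_i$ and $b_i$ be the rows of $PA$ and $B$, and put $\delta_i=\|Qx_i-b_i\|$. Since $\sum_i\delta_i^2\le R^2$, some index $i_0$ has $\delta_{i_0}\le R/\sqrt{n_1}$.

Each vector $x_i-x_{i_0}$ is nondecreasing or nonincreasing. Let $c_i$ be $b_i-b_{i_0}$ sorted in the same direction. Applying Lemma~\ref{lem:standard}(c) to $Q(x_i-x_{i_0})$ and $b_i-b_{i_0}$ gives
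\[
\|x_i-x_{i_0}-c_i\|\le\delta_i+\delta_{i_0}.
\]
So $PA$ is within $2R$ of the matrix with rows $x_{i_0}+c_i$. Given $A$ and $B$, this matrix is determined by the index $i_0$, the row $x_{i_0}$ and the $n_1$ directions. There are at most $n_1^22^{n_1}$ possibilities. By Step 1, the matrices $PA$ that occur have entropy at most $Cn_1\log(eR/\eta)$ at radius $\eta/4$.

\medskip\noindent\textbf{Step 3.} The same argument, applied to columns, gives the same bound for the matrices $AQ^\top$ that occur. Group the pairs $(P,Q)$ according to the covering balls that contain $PA$ and $AQ^\top$. Two pairs in the same group satisfy
\[
\|PAQ^\top-P'AQ'^\top\|_\F\le\|PA-P'A\|_\F+\|AQ^\top-AQ'^\top\|_\F\le\eta .
\]
One representative from each group gives the required cover.
\end{proof}

\end{document}
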